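# GapCount: One Smoothing Mechanism Certifies Polynomially Many Edits for Every √n-Robust Classifier on I.I.D. Text

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a smoothing mechanism, fixed before the task is known, can turn true edit distance robustness into certificates that grow with input length. We study texts of $n$ i.i.d. tokens from a fixed vocabulary, where a classifier with two substantial classes can withstand only $O(\sqrt n)$ edits.

We introduce GapCount, which deletes a few tokens and releases noisy local counts of gapped words. Fix $\varepsilon,\delta\in(0,1]$ and let $n$ be large. For every binary classifier there is a base classifier under which GapCount's certified accuracy at radius $n^{c}$ is at least the original classifier's true robust accuracy at radius $\varepsilon\sqrt n$, minus $5\delta$. Here $c=\exp(-O(1/(\varepsilon^2\delta)))$. The mechanism can be encoded as input-dependent deletion.

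We also prove three limits, for uniform text, small $\varepsilon,\delta$, and certificates based on total variation. Deletion that depends only on input length gives this guarantee only up to radius $O(\log n)$. For large enough vocabularies, no mechanism achieves an exponent above $\exp(-\Omega(\varepsilon^{-1/4}))$. If the guarantee must also cover classifiers that withstand only substitutions, no mechanism exceeds a constant radius.

## 1 Introduction

Randomized smoothing [4, 5] is attractive because one mechanism serves many tasks. The noise is chosen once, and the task enters only through a base classifier whose internals the certificate never inspects. The cost is that the noise may destroy the information on which a robust classifier relies.

For edit distance, the established mechanism is random deletion [2, 3]. Huang et al. [1] let the deletion rate depend on input length and obtained larger certificates for long texts. They left open whether more general dependence on the input can improve certified robustness.

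Behind this lies a broader question. *If a task has a robust classifier, can a mechanism that does not know the task certify a radius that grows with the length of the text?*

We study this question for text with independent, identically distributed tokens. Concentration of measure then caps the true radius at order $\sqrt n$ [8, 9], and we consider all classifiers that reach this order.

For substitution attacks the answer is negative. Every signed majority $\operatorname{sign}\sum_i a_ix_i$, with $a\in\{\pm1\}^n$, is robust at this order. A mechanism that preserves all of them must reveal most of the text, so it cannot be stable.

In this paper, we show that insertions and deletions change the answer. A classifier that withstands them cannot rely on exact positions, or on exact distances between remote tokens. This restriction is strong enough that all such classifiers can be approximately evaluated from one common, stable summary of the text. We make three contributions.

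- **Structure.** Every bounded function of i.i.d. text that is $O(n^{-1/2})$-Lipschitz in edit distance is determined, up to small mean-square error, by noisy local counts of gapped words (Theorem 5).
- **Certification.** Releasing these counts certifies $n^{\Omega(1)}$ edits for every classifier with true radius $\Omega(\sqrt n)$, with arbitrarily small constant loss of accuracy (Theorem 6). This extends to mixtures of i.i.d. sources with token probabilities bounded below, and it can be implemented by input-dependent deletion.
- **Limits.** On uniform text, and under Definition 1, length-dependent deletion reaches only $O(\log n)$. For large enough vocabularies and small fixed accuracy loss, the best exponent at true radius $\varepsilon\sqrt n$ is $\exp(-(1/\varepsilon)^{\Theta(1)})$ (Theorems 6 and 9).

## 2 Preliminaries

**Task.** A classifier is a map $f:\Omega^*\to\{\pm1\}$, where the vocabulary $\Omega$ has $V\ge2$ tokens. Clean inputs are drawn as $X\sim P^n$, where $P(a)\ge p_0>0$ for all $a\in\Omega$. Adversarial inputs may have any length.

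**Edit Distance.** We write $\operatorname{ed}(x,\bar x)$ for the least number of token insertions, deletions and substitutions that turn $x$ into $\bar x$. A function on $\Omega^*$ is *$L$-Lipschitz* if one edit changes it by at most $L$. A string of length $N$ has $N+1$ *slots* at which tokens can be inserted.

**Edit Distance Robustness.** We call $f$ *$r$-robust at $x$* if $f(\bar x)=f(x)$ whenever $\operatorname{ed}(x,\bar x)\le r$. If each class contains $r$-robust points of total probability at least $\delta$, then $r\le\sqrt{2n\ln(1/\delta)}$ by McDiarmid's inequality [9]. We therefore take $r=\varepsilon\sqrt n$.

**Conventions.** All parameters other than $n$ are fixed as $n\to\infty$. The $o(1)$ terms are uniform over the classifiers and sources under consideration. We set $\operatorname{sign}(0)=1$.

## 3 Universal Edit Distance Certification

Section 3.1 states what we require of a mechanism, and Section 3.2 defines GapCount. Section 3.3 shows that its output determines every Lipschitz function. Section 3.4 derives the certificate. Omitted proofs are in Appendix A.

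### 3.1 Randomized Smoothing

A mechanism $\phi$ maps an input to a random output. A base classifier $f_{\mathrm b}$ labels that output, and the smoothed classifier returns the more likely label.

We say that $\phi$ is *$\rho$-stable at $x$* if the total variation distance satisfies $\operatorname{TV}(\phi(x),\phi(\bar x))\le1/4$ whenever $\operatorname{ed}(x,\bar x)\le\rho$. Any label whose vote probability at $x$ exceeds $3/4$ is then certified at radius $\rho$.

**Definition 1.** A mechanism $\phi$ is *$(r,\rho,\delta)$-universal* for a source $X$ if the following hold.

- **(U1)** With probability at least $1-\delta$, $\phi$ is $\rho$-stable at $X$.
- **(U2)** For every classifier $f$ there is a base classifier $f_{\mathrm b}$ with
$$\Pr\big[f\text{ is }r\text{-robust at }X\text{ and }f_{\mathrm b}(\phi(X))\ne f(X)\big]\le\delta .$$

By Markov's inequality, the $r$-robust inputs at which $f(X)$ has vote probability at most $3/4$ have mass at most $4\delta$. So, for any ground-truth labels, certified accuracy at radius $\rho$ is at least the true robust accuracy of $f$ at radius $r$, minus $5\delta$.

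### 3.2 The GapCount Mechanism

The mechanism has one integer parameter $J$ besides the nominal length $n$. Set $\tau=1/\ln n$. For a scale $j\in\{1,\dots,J\}$, set
$$A=A_j=n^{20^{-j-1}},\qquad \sigma=\lceil A^4\rceil,\qquad h=\lceil A^9\rceil,\qquad b=A^{20}.$$
A *pattern* is a set $T=\{0=t_1<\dots<t_m\}$ with $m\le J$ and $\prod_l(t_{l+1}-t_l)\le A$. Its *span* $t_m$ is at most $JA$. There are at most $JA(1+\ln A)^J=A^{1+o(1)}$ patterns.

**Algorithm 1 (GapCount).** On input $x$:

1. Draw $j$ uniformly from $\{1,\dots,J\}$.
2. Delete each token independently with probability $\tau$, obtaining $z$.
3. Cut $z$ into consecutive blocks of $h$ tokens, discarding an incomplete last block.
4. For each block $B$, pattern $T$ and word $w\in\Omega^T$, count the positions $i$ with $i+T\subseteq B$ and $z_{i+T}=w$.
5. Add to each count an independent uniform integer from $[-\sigma,\sigma]$.
6. Return $j$, $|z|$ and the noisy counts.

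The mechanism depends on neither $f$ nor $P$. Step 2 is needed because one insertion moves all later tokens relative to the blocks. The random number of deletions lets us cancel that shift locally.

**Lemma 2.** *For large $n$, inputs of length at least $n/2$ at edit distance one give GapCount outputs at total variation distance at most $1/A_J$.*

### 3.3 Analysis

We first show that the initial deletions are harmless.

**Lemma 3.** *Let $g:\Omega^*\to[-1,1]$ be $(\Lambda/\sqrt n)$-Lipschitz. Let $Z$ be the result of Step 2 on $X\sim P^n$. There is a $(2\Lambda/\sqrt n)$-Lipschitz function $G:\Omega^*\to[-1,1]$, not depending on $j$, with $\mathbb E(g(X)-G(Z))^2=o(1)$.*

Let $\psi_0=1,\psi_1,\dots,\psi_{V-1}$ be an orthonormal basis of $L^2(P)$. A *type* $\alpha=(T,\lambda)$ is a pattern with labels $\lambda\in\{1,\dots,V-1\}^T$. For a block $B$, define
$$U_{B,\alpha}(z)=(h-\max T)^{-1/2}\sum_{i:\,i+T\subseteq B}\ \prod_{t\in T}\psi_{\lambda_t}(z_{i+t}).$$
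These statistics are linear combinations of the counts. Under $P^N$ they have mean zero and are orthonormal, and different blocks are independent.

**Lemma 4.** *Let $G:\Omega^*\to[-1,1]$ be $(\Lambda/\sqrt n)$-Lipschitz, and let $Z\sim P^N$ with $n/2\le N\le n$. For each scale $j$ there is a polynomial $Q_j$ in the $U_{B,\alpha}$ such that*
$$\frac1J\sum_{j=1}^J\mathbb E\,(G(Z)-Q_j)^2\le\frac{3\Lambda^2}{J}+o(1).$$
*Each monomial has at most $J$ factors, taken from distinct blocks. The squared coefficients of $Q_j$ sum to at most $1$.*

*Proof sketch.* Robustness to substitutions concentrates the Fourier expansion of $G$ on small sets of positions. At most scales, such a set splits into tight clusters separated by gaps longer than $b$. Robustness to insertions shows that moving one cluster by $h\ll\sqrt b$ barely changes the coefficient, on average. We may therefore average each cluster over its block. The full proof is in Appendix A.3.

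**Theorem 5.** *Let $g:\Omega^*\to[-1,1]$ be $(\Lambda/\sqrt n)$-Lipschitz, and let $Y$ be the output of GapCount on $X\sim P^n$. Then*
$$\mathbb E\operatorname{Var}(g(X)\mid Y)\le 12\Lambda^2/J+o(1).$$

### 3.4 Certification

**Theorem 6.** *Fix $\Omega$, $p_0$ and $\varepsilon,\delta\in(0,1]$, and let $J=\lceil50/(\varepsilon^2\delta)\rceil$. For all large $n$, GapCount is*
$$\big(\varepsilon\sqrt n,\ \tfrac14n^{20^{-J-1}},\ \delta\big)\text{-universal}$$
*for every source $P^n$ with $\min_aP(a)\ge p_0$. Stability holds at every input of length $n$.*

*Proof.* Stability follows by applying Lemma 2 along a shortest edit path.

For (U2), let $r=\varepsilon\sqrt n$, and let $R(x)$ be the distance from $x$ to the nearest string with the other label. Put
$$g(x)=f(x)\min\{1,R(x)/r\}.$$
Adjacent strings with different labels both have $R=1$, so $g$ is $(2/r)$-Lipschitz. It equals $f$ wherever $f$ is $r$-robust.

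Take $f_{\mathrm b}(Y)=\operatorname{sign}\mathbb E[g(X)\mid Y]$. An error at a robust point forces $|g(X)-\mathbb E[g(X)\mid Y]|\ge1$. By Theorem 5, this has probability at most $48/(\varepsilon^2J)+o(1)\le\delta$. ∎

Lemma 2 is a worst-case statement. Certificates are therefore sound for any base classifier, whether or not the input came from $P^n$. The source assumption is used only for accuracy.

**Corollary 7 (Topic models).** *Fix $\Omega$, $p_0$ and $\varepsilon,\delta\in(0,1]$. There is $J=O_{V,p_0,\delta}(\varepsilon^{-2})$ such that, for large $n$, GapCount is $(\varepsilon\sqrt n,A_J/4,\delta)$-universal for every mixture of sources $P^n$ with $\min_aP(a)\ge p_0$.*

**Corollary 8 (Input-dependent deletion).** *Theorem 6 also holds for a mechanism that only deletes tokens, using a random mask whose distribution depends on the input. Its stability holds at all but an $o(1)$ fraction of clean inputs.*

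**Remark (Using $f$ as the base classifier).** Given $Y$, draw $X'$ from the conditional distribution of $X\sim P^n$. This post-processing preserves stability and does not depend on the task. Since $\mathbb E(g(X)-g(X'))^2=2\,\mathbb E\operatorname{Var}(g(X)\mid Y)$, the classifier $f$ itself satisfies (U2) on $X'$, with error $2\delta$. This parallels denoised smoothing [10].

## 4 Limits of Universal Certification

The next theorem shows that Theorem 6 needs both input dependence and robustness to insertions and deletions. It also shows that the exponent must be very small. The proof is in Appendix B.

**Theorem 9.** *There are absolute constants $\varepsilon_0,\delta_0,c>0$ with the following property. Fix $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le\delta_0$. Let $P$ be uniform on a fixed vocabulary whose size $V$ is a power of two. Let $n$ be large, and let $\phi$ be $(\varepsilon\sqrt n,\rho,\delta)$-universal for $P^n$.*

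*(a) If $\phi$ deletes tokens using a mask whose distribution depends only on the input length, then $\rho<\lceil6\log_2n\rceil$. The mask may have arbitrary correlations.*

*(b) If (U2) holds with robustness measured against substitutions only, then $\rho\le88$.*

*(c) If $V\ge2^{\varepsilon^{-1/4}}$, then $\rho\le n^{\exp(-c\varepsilon^{-1/4})}$.*

Part (a) covers the mechanisms of [1–3] under every rate schedule. With Corollary 8, it answers the question of Huang et al. in this model: input dependence raises the universal radius from at most logarithmic to polynomial.

For part (c), we build robust classifiers from a hierarchy of $k=\Theta(\varepsilon^{-1/4})$ scales. Each classifier is stable. Together they reveal about as much information as one bit for every $n^{(2/3)^k}$ tokens, which is too much for a mechanism with a larger radius.

## 5 Related Work

**Edit Distance Certificates.** Deletion smoothing was introduced in [2], applied to language in [3], and given length-dependent rates in [1]. These works prove soundness and measure accuracy experimentally. Our guarantee compares certified accuracy with the true robust accuracy of every classifier.

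Input-dependent noise for real-valued data is studied in [6, 7], and limits of smoothing for $\ell_p$ attacks in [11]. Theorem 9(a) is related to the impossibility of reconstructing functions of independent bits from sparse, non-adaptively chosen sets [12].

**Harmonic Analysis and String Algorithms.** Comparing Fourier coefficients under shifts comes from the embedding lower bounds of Khot and Naor [13] and Krauthgamer and Rabani [14]. The worst-case $\ell_1$ distortion of edit distance is now determined up to constants in the exponent [15, 16]. That problem concerns distances between pairs of strings, while we preserve all robust classifiers under a distribution. Theorem 5 is in the spirit of Friedgut's junta theorem [17], with local counts in place of coordinates.

Several ingredients are standard. These are the edit sensitivity of $q$-gram counts [18], calibrating noise to sensitivity [19], and choosing a good scale by pigeonholing. Bounding collision probabilities through small-set expansion follows lower bounds for locality-sensitive hashing [20]. Recursive constructions based on shifts also appear in [21].

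## 6 Conclusion

On i.i.d. text over a fixed vocabulary, one task-independent mechanism certifies polynomially many edits for every classifier with true radius of order $\sqrt n$. Length-dependent deletion cannot do this in the sense of Definition 1. Nor can any mechanism do it for classifiers that withstand only substitutions. The stronger threat model forces enough structure on robust classifiers to make them certifiable together.

## Limitations

The results are asymptotic. The exponent is far too small to matter at practical lengths, and we report no experiments. We treat i.i.d. text and its mixtures, which are crude models of language.

GapCount is efficiently computable, but we do not show that the base classifier can be learned efficiently. In Corollary 8, the retained tokens encode the counts and do not form a readable excerpt.

Our lower bounds concern Definition 1, which requires constant vote confidence and constant overlap in total variation. They do not cover certificates based on vanishing vote margins. Theorem 9(c) needs a vocabulary that grows as $\varepsilon$ shrinks. The correct power of $1/\varepsilon$, between $1/4$ and $2$, remains open.

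## A Proofs for Section 3

### A.1 Proof of Lemma 2

Fix the scale $j$. For a substitution, use the same deletion coins on both inputs. The resulting strings $z,\bar z$ have equal length and differ in at most one position.

Now let $\bar x$ be $x$ with one inserted token. A deletion is the same case with the roles exchanged. If the new token is deleted, shared coins give $\bar z=z$.

Otherwise, choose $h$ consecutive tokens of $x$ that form an interval of $\bar x$ together with the new token. Share the coins outside this window. The numbers $D,\bar D$ of deletions among these $h$ tokens are both $\operatorname{Bin}(h,\tau)$.

By unimodality, the total variation distance between this distribution and its unit shift is its largest atom. That atom is $O((\tau h)^{-1/2})=o(1/A)$. We can therefore couple so that $\bar D=D+1$, except with probability $o(1/A)$. On this event, choose the two deletion sets to be nested uniform subsets.

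Then $|\bar z|=|z|$, and the strings differ by one insertion and one deletion within $h$ consecutive positions. At most two blocks change, each by at most two edits.

One edit changes the counts for a pattern by at most $2(JA+1)$ in $\ell_1$, since placements entirely on one side of the edit are unaffected. So the whole count vector changes by at most $A^{2+o(1)}$ in $\ell_1$. After adding the noise, the total variation distance is at most $A^{2+o(1)}/(2\sigma+1)=o(1/A)$.

The two errors sum to at most $1/A\le1/A_J$ for large $n$. Averaging over $j$ finishes the proof. ∎

### A.2 Proof of Lemma 3

Write $L=\Lambda/\sqrt n$. Let $\operatorname{Ins}(z)$ insert into each slot of $z$ an independent string of $P$-distributed tokens, of length $m\ge0$ with probability $(1-\tau)\tau^m$. Define $G(z)=\mathbb E\,g(\operatorname{Ins}(z))$.

Inserting a token into $z$ creates one extra slot. Sharing the contents of the other slots gives expected edit distance at most $1+\tau/(1-\tau)\le2$. A substitution gives distance at most $1$. Hence $G$ is $2L$-Lipschitz.

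Condition on $Z=z$, with $|z|=N$. Starting from $z$, repeatedly insert a fresh $P$-token into a uniformly random slot of the current string. After any number of steps, the inserted positions form a uniform subset of that size.

The string after $n-N$ steps therefore has the conditional distribution of $X$. Let $M$ be an independent sum of $N+1$ of the geometric lengths above. The string $X'$ after $M$ steps has the distribution of $\operatorname{Ins}(z)$. Under this coupling, $\operatorname{ed}(X,X')\le|M-(n-N)|$.

We have $N\sim\operatorname{Bin}(n,1-\tau)$, $\operatorname{Var}(M\mid N)=O(\tau n)$, and
$$\mathbb E[M\mid N]-(n-N)=\frac{N-(1-\tau)n+\tau}{1-\tau}.$$
Thus $\mathbb E(g(X)-g(X'))^2=O(L^2\tau n)$.

Resampling one slot of $\operatorname{Ins}(z)$ makes a number of edits whose second moment is $O(\tau)$. The Efron–Stein inequality then gives $\mathbb E(g(X')-G(Z))^2=O(L^2\tau n)$. Both bounds are $O(\Lambda^2\tau)=o(1)$. ∎

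### A.3 Proof of Lemma 4

Write $L=\Lambda/\sqrt n$. For a string $s$ over $\{0,\dots,V-1\}$, of any length, let $\chi_s(z)=\prod_i\psi_{s_i}(z_i)$. Let $\hat G(s)=\mathbb E[G\chi_s]$, where the expectation is over i.i.d. text of that length. Let $\|s\|$ be the number of nonzero entries. Sums over $s$ below range over strings of length $N$.

**Step 1: Two consequences of the Lipschitz property.** The variance of $G$ in any one coordinate is at most $L^2$. Hence
$$\sum_{s:\,s_i\ne0}\hat G(s)^2\le L^2\quad\text{for each }i,\qquad\text{and}\qquad\sum_s\|s\|\,\hat G(s)^2\le\Lambda^2.\tag{1}$$

Let $s^{u,t}$ be $s$ with $t$ zeros inserted at slot $u$. On strings of length $N+t$, consider $G$ minus its value after removing positions $u+1,\dots,u+t$. This function is bounded by $tL$. Its coefficient at $s^{u,t}$ is $\hat G(s^{u,t})-\hat G(s)$. Bessel's inequality gives
$$\sum_s\big(\hat G(s^{u,t})-\hat G(s)\big)^2\le t^2L^2\qquad\text{for all }u,t.\tag{2}$$

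**Step 2: Most scales separate the gaps.** The *gaps* of $s$ are the distances between consecutive nonzero entries. Call $s$ *bad at scale $j$* if at least one of the following holds:

- $\|s\|>J$;
- some gap lies in $(A_j,A_j^{20}]$;
- the product of the gaps of size at most $A_j$ exceeds $A_j$.

Each $s$ is bad at no more than $3\|s\|$ scales. This is immediate if $\|s\|>J$. Otherwise, the intervals $(A_j,A_j^{20}]$ are disjoint, so the second condition holds at no more than $\|s\|$ scales. Every gap $d$ also satisfies
$$\sum_{j:\,A_j\ge d}\frac{\ln d}{\ln A_j}\le1+\frac1{20}+\frac1{20^2}+\dots<2.$$
So the third condition holds at no more than $2\|s\|$ scales.

By (1), the sum of $\hat G(s)^2$ over bad strings is at most $3\Lambda^2/J$ on average over $j$.

**Step 3: Cells.** Fix $j$. Choose at most $J$ blocks, separated from each other and from both ends of the string by at least $b/2$ positions. Assign a type to each chosen block.

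The corresponding *cell* consists of all strings $s$ obtained by placing each type once inside its block, with zeros elsewhere. The zero string forms its own cell. Distinct cells are disjoint. Each cell is a product of sets of placements, and each such set has size at least $h/2$.

Let $Q_j$ be obtained from the expansion of $G$ by replacing each coefficient with its average over its cell, and dropping strings that lie in no cell. The normalized sum of $\chi_s$ over a cell is the product of the corresponding $U_{B,\alpha}$. So $Q_j$ has the required form. It is an orthogonal projection of $G$, so its squared coefficients sum to at most $1$.

Suppose $s$ is not bad. Cutting at its gaps longer than $b$ splits its nonzero entries into clusters, each of which is a translated type. Then $s$ lies in a cell unless it has a nonzero entry within $b$ of an end, or within $JA$ of a block boundary.

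There are $O(b+nJA/h)=o(n)$ such positions. By (1), these exceptional strings have total squared weight $o(1)$.

**Step 4: Coefficients are nearly constant on cells.** A *line* in a cell is obtained by varying the placement in one block and fixing the others. By tensorization of variance, the total squared deviation of $\hat G$ from its cell averages is at most
$$\frac2h\sum_{\text{lines}}\ \sum_{\{s,s'\}\subseteq\text{line}}\big(\hat G(s)-\hat G(s')\big)^2.\tag{3}$$

In each pair, name the strings so that $s'$ is $s$ with one cluster moved right by $t$, where $1\le t<h$. Inserting $t$ zeros just before that cluster in $s$ gives the same string $s^+$ as inserting $t$ zeros just after it in $s'$. Therefore
$$\big(\hat G(s)-\hat G(s')\big)^2\le2\big(\hat G(s^+)-\hat G(s)\big)^2+2\big(\hat G(s^+)-\hat G(s')\big)^2.$$

We have $s^+=s^{u,t}$ for at least $b/2$ slots $u$ in the run of zeros before the cluster. Different clusters of $s$ use disjoint sets of slots. For fixed $t$, a string and one of its clusters determine at most one pair in which that string plays the role of $s$.

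Summing (2) over $u$ therefore bounds the sum of $(\hat G(s^+)-\hat G(s))^2$ over all pairs with shift $t$ by $(2/b)(N+1)t^2L^2$. The same bound holds for $s'$, using the run of zeros after the cluster. Hence (3) is at most
$$\frac{16(N+1)L^2}{hb}\sum_{t<h}t^2=O(\Lambda^2h^2/b)=o(1).$$

By Parseval's identity, $\mathbb E(G-Q_j)^2$ is this deviation plus the squared weight outside the cells. Steps 2 to 4 give the result. ∎

### A.4 Proof of Theorem 5

Take $G$ from Lemma 3. With probability $1-o(1)$ we have $|Z|\ge n/2$. Condition on $|Z|=N$ in this range, so that $Z\sim P^N$. Lemma 4, with constant $2\Lambda$, gives polynomials with average squared error at most $12\Lambda^2/J+o(1)$. Both $N$ and $j$ are part of $Y$.

Write $U_B=(U_{B,\alpha})_\alpha$. Applying the linear map that defines $U_B$ to the noisy counts gives $U_B+\xi_B$. The vectors $\xi_B$ are centered, mutually independent, and independent of $Z$.

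The matrix $(\psi_l(a))_{l,a}$ has operator norm at most $p_0^{-1/2}$. So $\xi_B$ has covariance at most $\nu$ times the identity, where $\nu=2p_0^{-J}\sigma^2/h=o(1)$.

Group the monomials by their sets of blocks:
$$Q_j(U)=\sum_{\mathcal S}\Big\langle q_{\mathcal S},\bigotimes_{B\in\mathcal S}U_B\Big\rangle.$$
The difference $Q_j(U+\xi)-Q_j(U)$ has one term for each $\mathcal S$ and each nonempty subset $I\subseteq\mathcal S$ of blocks in which $\xi_B$ replaces $U_B$. By independence and centering, these terms are orthogonal. Each has second moment at most $\nu^{|I|}\|q_{\mathcal S}\|^2$. Thus
$$\mathbb E\big(Q_j(U+\xi)-Q_j(U)\big)^2\le(1+\nu)^J-1=o(1).$$

Predict $g(X)$ by $Q_j(U+\xi)$, or by $0$ if $N<n/2$. This predictor is a function of $Y$. By the triangle inequality in $L^2$, its mean-square error is at most $12\Lambda^2/J+o(1)$. The conditional expectation does at least as well. ∎

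### A.5 Proof of Corollary 7

Let $\mathcal P$ be the set of token distributions bounded below by $p_0$. Fix a maximal $n^{-1/2}$-separated subset $\mathcal N\subseteq\mathcal P$ in Euclidean distance. Apply Theorem 6 with an error $\delta'$ to be chosen. For each $P'\in\mathcal N$, let $f_{\mathrm b}^{P'}$ be the resulting base classifier.

Sum the noisy counts for the pattern $\{0\}$ over all blocks, and divide by the number of tokens in those blocks. When $|Z|\ge n/2$, this estimates $P$ with mean-square error at most $4/n$, since $\sigma^2/h=o(1)$. Let $P'$ be the point of $\mathcal N$ nearest to the estimate, and predict with $f_{\mathrm b}^{P'}$.

For some $D=O(\delta^{-1/2})$, we have $\|P'-P\|\le D/\sqrt n$ except with probability $\delta/2$. There are at most $(2D+1)^V$ such points of $\mathcal N$.

For each of them, the likelihood ratio of $P^n$ to $(P')^n$ has second moment at most $e^{D^2/p_0}$. By Cauchy–Schwarz, the total error under $P^n$ is at most
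$$\delta/2+(2D+1)^V\sqrt{\delta'e^{D^2/p_0}}.$$
This is at most $\delta$ for a suitable $\delta'=\delta'(V,p_0,\delta)$. The base classifier does not depend on $P$, so the bound holds for every mixture. ∎

### A.6 Proof of Corollary 8

On inputs of length at most $2n$, the output of GapCount can be encoded in a fixed number $\ell=o(n)$ of bits. Indeed, there are $O(n/h)$ blocks, each with at most $A^{1+o(1)}$ counts of $O(\log n)$ bits.

Represent bits by two fixed tokens $a,a'$. A string with $\ell$ disjoint occurrences of the adjacent pair $aa'$ contains every word in $\{a,a'\}^\ell$ as a subsequence. On such an input of length at most $2n$, run GapCount and retain a subsequence that spells its output. On any other input, delete everything.

With probability $1-o(1)$, $X$ has $\Omega(n)$ disjoint occurrences, and each edit destroys at most one. So the encoding succeeds on $X$ and throughout its ball of radius $A_J/4$. The additional error is $o(1)$, which the slack in the proof of Theorem 6 absorbs. ∎

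## B Proof of Theorem 9

Identify each token with a vector of $\log_2V$ signs. The input then consists of independent uniform binary *tracks* $x^0,x^1,\dots$. Changing one entry of one track is a substitution.

### B.1 Length-dependent deletion

Let $f(x)=\operatorname{sign}\sum_ix^0_i$. One edit changes the sum by at most $2$. So $f$ fails to be $\varepsilon\sqrt n$-robust with probability at most $2\varepsilon+o(1)$.

Fix a mask that retains at most $0.9n$ positions. The retained sum lies in $[-2\sqrt n,2\sqrt n]$ with probability at least $3/4$. The independent deleted sum exceeds $3\sqrt n$ in each direction with probability bounded below by an absolute constant. Every predictor therefore errs with at least an absolute constant probability.

For small $\varepsilon_0,\delta_0$, (U2) forces the mask to retain more than $0.9n$ positions with probability at least $0.9$. Put $\ell=\lceil6\log_2n\rceil$. Some window of $\ell$ positions then retains at least $0.8\ell$ tokens in expectation. It retains at least $\ell/2$ with probability at least $0.6$.

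Overwrite this window with a fixed token $a$. The output now contains a run of at least $\ell/2$ copies of $a$ with probability at least $0.6$.

On clean random text, the retained tokens are i.i.d. given the mask, so such a run has probability at most $n2^{-\ell/2}\le n^{-2}$. Hence $\phi$ fails to be $\ell$-stable at a $1-o(1)$ fraction of inputs. This proves (a). ∎

### B.2 Stable mechanisms cannot localize their input

**Lemma 10.** *Let $X$ be uniform on $\{\pm1\}^n$, and let $0<\rho\le n$. Suppose $\phi$ is $\rho$-stable against substitutions at $X$ with probability at least $0.9$. Suppose each output $y$ is assigned a set $\mathcal A_y$ of measure at most $e^{-I}$, and $\Pr[X\in\mathcal A_{\phi(X)}]\ge0.9$. Then $\rho\le11n/I$.*

*Proof.* Obtain $\bar X$ by flipping each bit independently with probability $\beta=\rho/(10n)$. More than $\rho$ bits flip with probability at most $0.1$. Hence $\mathbb E\operatorname{TV}(\phi(X),\phi(\bar X))\le0.45$.

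Let $q_y(x)=\sqrt{\phi(y\mid x)\mathbf 1_{\mathcal A_y}(x)}$. For continuous outputs, use densities and replace sums by integrals. Then
$$0.35=1-0.45-0.2\le\sum_y\mathbb E\min\{q_y(X)^2,q_y(\bar X)^2\}\le\sum_y\mathbb E\,q_y(X)q_y(\bar X).$$

Hypercontractivity [22, Chapters 9 and 10] states that $\mathbb E\,q(X)q(\bar X)\le\|q\|_{2-2\beta}^2$. By Hölder's inequality and the support bound, $\|q_y\|_{2-2\beta}^2\le e^{-\beta I}\|q_y\|_2^2$.

Since $\sum_y\|q_y\|_2^2\le1$, we get $e^{-\beta I}\ge0.35$. This gives the claim. ∎

In both applications below, $I\to\infty$. We may therefore replace $\rho$ by $\min\{\rho,n\}$ before applying the lemma.

**Proof of (b).** For $a\in\{\pm1\}^n$, let $f_a(x)=\operatorname{sign}\langle a,x^0\rangle$. It is robust to $\varepsilon\sqrt n$ substitutions except with probability $2\varepsilon+o(1)$. So it has a base classifier $\hat f_a$ with error at most $\delta+2\varepsilon+o(1)$.

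For uniform $a$, we have $\mathbb E_a[a_if_a(x)]=\mu_nx_i^0$, where $\mu_n^2=(2/\pi+o(1))/n$. Define $\hat x_i(y)=\mu_n^{-1}\mathbb E_a[a_i\hat f_a(y)]$. Bessel's inequality gives
$$\mathbb E\|\hat x(\phi(X))-X^0\|_2^2\le8n(\delta+2\varepsilon+o(1)).$$

For small $\varepsilon_0,\delta_0$, the track $X^0$ lies within Hamming distance $n/4$ of $\operatorname{sign}\hat x$ with probability at least $0.95$. Such a ball has measure at most $e^{-n/8}$.

Fix the other tracks so that the probabilities of this event failing and of instability sum to at most $0.1$. Lemma 10 gives $\rho\le88$. ∎

### B.3 A hierarchy of robust classifiers

For (c), we use tracks $0,\dots,k$. We call track $0$ the *data* and tracks $1,\dots,k$ the *carriers*. Extend every string on the right by a fixed padding token, and index positions from $0$.

For a function $t$ of a sequence, let $t^{+i}$ be its value after removing the first $i$ tokens. Write $S_ht=\sum_{0\le i<h}t^{+i}$. Let $[\,\cdot\,]_a$ denote clipping to $[-a,a]$, and let $e_j(x)=x^j_0$.

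Let $m=C_0k$, where $C_0$ is a large absolute integer. Set
$$h_j=\big\lfloor(n/4)^{(2/3)^{k+1-j}}\big\rfloor,\qquad 1\le j\le k+1,$$
so that $h_{j+1}=(1+o(1))h_j^{3/2}$. For offsets $\gamma=(\gamma_1,\dots,\gamma_k)$ with $0\le\gamma_j<h_{j+1}$, define
$$\begin{aligned}
W_j&=h_j^{-1}S_{h_j}\big[h_j^{-1/2}S_{m^2h_j}e_j\big]_1, & v_1&=h_1^{-1/2}S_{h_1}e_0,\\
u_j&=[v_j]_m, & t_j&=u_j\,W_j^{+\gamma_j},\\
v_{j+1}&=(h_jh_{j+1})^{-1/2}S_{h_{j+1}}t_j, & F_\gamma&=[v_{k+1}]_1 .
\end{aligned}$$

For large $n$, $v_j$ depends only on the first $3h_j$ tokens and on tracks $0,\dots,j-1$. It is odd in the data. The function $W_j$ depends only on track $j$, is odd in that track, and satisfies $|W_j|\le1$.

**Lemma 11.** *For large $n$, each $F_\gamma$ is $(40km^3/\sqrt n)$-Lipschitz.*

*Proof.* Let $\bar x$ arise from $x$ by a substitution or insertion at position $p$. Define
$$D(t)=\sup_{x,\bar x,p}\ \sum_{i=0}^p\big|t^{+i}(\bar x)-t^{+i}(x)\big|.$$
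For $i>p$, the value $t^{+i}(\bar x)$ equals $t^{+i}(x)$ after a substitution, and $t^{+(i-1)}(x)$ after an insertion. Those terms cancel or telescope in a window sum. Therefore
$$|S_ht(\bar x)-S_ht(x)|\le D(t)+2\|t\|_\infty,\qquad D(S_ht)\le h\big(D(t)+2\|t\|_\infty\big).\tag{4}$$
Clipping does not increase $D$. Also, for $l\ge0$,
$$D(t^{+l})\le D(t)+l\,\|t^{+1}-t\|_\infty.$$

Since $D(e_j)\le2$, (4) gives $D(u_1)\le4\sqrt{h_1}$ and $D(W_j)\le4m^2\sqrt{h_j}+2$. Moreover $\|W_j^{+1}-W_j\|_\infty\le2/h_j$, so the offset $\gamma_j$ adds at most $3\sqrt{h_j}$. Using $|u_j|\le m$ and $|W_j|\le1$,
$$D(t_j)+2m\le D(u_j)+11m^3\sqrt{h_j}.$$

By (4), $D(u_j)/\sqrt{h_j}$ increases by at most $11m^3$ per level. At the top level, the first inequality in (4) bounds the change in $F_\gamma$ by $(4+11km^3)/\sqrt{h_{k+1}}\le40km^3/\sqrt n$. Deletions are inverses of insertions, so they obey the same bound. ∎

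**Lemma 12.** *There is an absolute constant $c_0>0$ such that $\mathbb EF_\gamma^2\ge c_0$ for all $\gamma$, when $n$ is large.*

*Proof.* Work with a two-sided i.i.d. sequence. For centered functions of finitely many tokens, define the seminorm
$$\|t\|_*^2=\sum_{d\in\mathbb Z}\mathbb E[t\,t^{+d}].$$
Then $\|S_ht\|_*=h\|t\|_*$. If $t$ depends on $R$ consecutive tokens, then $\|t\|_*^2\le2R\|t\|_2^2$.

Put $a_j=\|v_j\|_*^2/h_j$. We show by induction that
$$|a_j-1|\le\tfrac12,\qquad\|v_j\|_2^2=a_j+o(1),\qquad\|v_j\|_4\le C_1,$$
with $C_1$ absolute. These hold for $j=1$, where $a_1=1$. The $O(\cdot)$ constants below are absolute.

*Clipping.* The fourth moment bound gives $\|v_j-u_j\|_2=O(1/m)$. Hence $\|u_j\|_*^2/h_j=a_j+O(1/m)$.

*Multiplying by the carrier.* For $0\le i<4h_j$, write
$$(h_j^{-1/2}S_{m^2h_j}e_j)^{+i}=\Gamma+\Gamma_i,$$
where $\Gamma$ collects the positions in $[4h_j,m^2h_j)$. Then $\Gamma$ has variance $m^2-4$, while $\Gamma_i$ is independent of $\Gamma$ and has variance $4$.

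The clipped value equals $\operatorname{sign}\Gamma$ unless $|\Gamma|\le1+|\Gamma_i|$. By binomial anti-concentration, this has probability $O(1/m)$. It follows that $\mathbb E[W_jW_j^{+d}]=1-O(1/m)$ for $|d|<3h_j$.

The functions $u_j$ and $W_j$ use different tracks. Thus
$$\mathbb E[t_jt_j^{+d}]=\mathbb E[u_ju_j^{+d}]\,\mathbb E[W_jW_j^{+d}],$$
which vanishes for $|d|\ge3h_j$. Consequently
$$a_{j+1}=\|t_j\|_*^2/h_j=a_j+O(1/m).$$
Taking $C_0$ large keeps the total change over $k$ levels below $1/2$. The same covariance formula gives $\|v_{j+1}\|_2^2=a_{j+1}+O(h_j/h_{j+1})$.

*Fourth moment.* Condition on track $j$, and split the sum defining $v_{j+1}$ into groups of $3h_j$ consecutive terms. The odd-numbered groups are independent and centered, as are the even-numbered groups.

There are $O(h_{j+1}/h_j)$ groups. Each has $L^2$ norm $O(h_j)$ and $L^4$ norm at most $3C_1h_j$. Independent centered variables satisfy
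$$\mathbb E\Big(\sum_i\zeta_i\Big)^4\le3\Big(\sum_i\mathbb E\zeta_i^2\Big)^2+\sum_i\mathbb E\zeta_i^4.$$
Hence $\mathbb Ev_{j+1}^4\le C_2+o(1)$, where $C_2$ does not depend on $C_1$. Choosing $C_1$ large enough closes the induction.

Finally, $\mathbb Ev_{k+1}^2\ge1/3$ and $\|v_{k+1}\|_4\le C_1$. The Paley–Zygmund inequality gives the claim. ∎

Write $F=(F_\gamma)_\gamma$ and $\|F\|^2=\mathbb E_\gamma F_\gamma^2$, with $\gamma$ uniform. Set
$$\eta=\sqrt{c_0/10},\qquad I=\frac{n}{h_1(\ln n)^{4k+1}}.$$

**Lemma 13.** *For large $n$, the following holds with probability at least $c_0/3$ over the carriers. For every vector $y$, the set of data tracks with $\|F-y\|\le\eta$ has measure at most $e^{-I}$.*

*Proof.* Consider each $j$ and each interval $K$ of $2h_{j+1}$ positions for which the values $W_j^{+i}$, $i\in K$, depend only on the first $n$ tokens. With probability $1-o(1)$, all of them satisfy
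$$\sup_\omega\Big|\sum_{i\in K}W_j^{+i}e^{\mathrm i\omega i}\Big|^2\le(\ln n)^2h_jh_{j+1}.\tag{5}$$

To see this, split the sum into groups of $(m^2+1)h_j$ terms. Alternate groups are independent, centered and bounded. For a fixed $\omega$, Hoeffding's inequality shows that the sum exceeds half the allowed modulus with probability $\exp(-\Omega((\ln n)^2/m^2))$. Take a union bound over the intervals and a grid of $n^3$ frequencies. The modulus is $n^2$-Lipschitz in $\omega$, which gives (5).

By Lemma 12 and $\|F\|\le1$, with probability at least $c_0/2$ the carriers satisfy
$$\mathbb E_{\mathrm{data}}\|F\|^2\ge c_0/2.\tag{6}$$
Fix carriers that satisfy both (5) and (6).

Let $\Delta$ denote the difference between the values at two data tracks. As a function of $\gamma_j$, the difference $\Delta v_{j+1}^{+i}$ is a normalized cross-correlation of $\Delta u_j$ with $W_j$. Parseval's identity and (5) give
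$$\mathbb E_{\gamma_j}\big|\Delta v_{j+1}^{+i}\big|^2\le\frac{(\ln n)^2}{h_{j+1}}\sum_{i\le i'<i+h_{j+1}}\big|\Delta u_j^{+i'}\big|^2.$$
Clipping is a contraction. Iterating this bound yields
$$\|\Delta F\|^2\le(\ln n)^{2k}\,\mathbb E_H\big|\Delta u_1^{+H}\big|^2,$$
where $H$ is a sum of independent uniform offsets, one per level. Every atom of $H$ is at most $1/h_{k+1}\le5/n$.

Cut the data into $q=\lceil n/h_1\rceil$ blocks of length at most $h_1$. Changing $d$ blocks changes $u_1^{+i}$ for at most $2dh_1$ values of $i$, each by at most $2m$. Hence
$$\|\Delta F\|^2\le40m^2(\ln n)^{2k}\,dh_1/n.\tag{7}$$

Suppose the set $\{\|F-y\|\le\eta\}$ has measure greater than $e^{-I}$. By McDiarmid's inequality, all but an $e^{-I}=o(1)$ fraction of data tracks differ from a member of this set in at most $d=\sqrt{2qI}$ blocks. For this $d$, the right side of (7) is $o(1)$.

So $\|F-y\|\le2\eta$ for a $1-o(1)$ fraction of data tracks. Negating the data negates $F$, so the same holds for $\|F+y\|$. Therefore $\mathbb E_{\mathrm{data}}\|F\|^2\le4\eta^2+o(1)<c_0/2$, contradicting (6). ∎

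**Proof of (c).** For each $\gamma$ and each $\theta\in[-1,1]$, apply (U2) to the classifier that outputs $+1$ exactly when $F_\gamma>\theta$. There are only finitely many such classifiers.

Put $\kappa=40km^3\varepsilon$. By Lemma 11, this classifier is $\varepsilon\sqrt n$-robust wherever $|F_\gamma-\theta|>\kappa$.

Let $\hat F_\gamma(y)$ be $-1$ plus the length of the set of thresholds whose base classifier outputs $+1$ on $y$. Integrating the error probabilities over $\theta$ gives
$$\mathbb E\big|F_\gamma(X)-\hat F_\gamma(\phi(X))\big|\le2\delta+2\kappa.$$
Both quantities lie in $[-1,1]$, so Markov's inequality gives
$$\Pr\big[\|F(X)-\hat F(\phi(X))\|>\eta\big]\le4(\delta+\kappa)/\eta^2.$$

Choose $k=\lfloor c_1\varepsilon^{-1/4}\rfloor$, where $c_1\le1/2$ is a small absolute constant. Then $\kappa\le40C_0^3c_1^4$. For small $c_1$ and $\delta_0$, both the probability above and $\delta$ are at most $c_0/100$. For small $\varepsilon_0$ we have $k\ge1$, and the assumption on $V$ supplies the $k+1$ tracks.

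By averaging, we can fix all tracks other than the data so that Lemma 13 applies and both failure probabilities are at most $0.1$. Apply Lemma 10 to the data track, with $\mathcal A_y=\{\|F-\hat F(y)\|\le\eta\}$. It gives
$$\rho\le11n/I=11h_1(\ln n)^{4k+1}\le n^{(2/3)^k+o(1)}.$$
For a suitable absolute $c>0$ and large $n$, this is at most $n^{\exp(-c\varepsilon^{-1/4})}$. ∎
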